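# The Price of Unknown Main Effects for Interaction Estimation in Gaussian Quadratic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Jiang and Zhu (2019) showed that sparse interactions in a quadratic regression can be estimated even when the main effects cannot. We determine how far this robustness extends when the $p$ covariates and the error are independent standard normal variables. Suppose that at most $s$ of the $N=p(p+1)/2$ second order coefficients are nonzero, where $s=o(N)$ and $s\log(N/s)=o(n)$. The main effects may range over an *arbitrary* set whose radius is at most polynomial in $n$. Let $v(m)$ be the minimax prediction error of this set in the linear model with $m$ observations. For every fixed $\eta\in(0,1)$, we prove that the worst-case squared Frobenius error of any interaction estimate is at least
$$\{1-o(1)\}\,v\{(1+\eta)n\}\,s\log(N/s)/n .$$
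When the coefficient vectors have bounded or moderately growing norms, a residual-based estimate attains the same expression with $1-\eta$ in place of $1+\eta$, leading constant included. This estimate uses knowledge of the parameter space and need not be computable in polynomial time. We also give corresponding thresholds for support recovery. The main tool is a reverse Cramér–Rao inequality for predictive densities, which requires no structure of the set of main effects.

**Keywords:** Fisher information; interaction estimation; minimax lower bound; nuisance parameter; quadratic regression.

## 1. INTRODUCTION

A search for interactions usually takes place against a background of main effects. These may be numerous and individually weak, so that a sample which reveals a few interactions is far too small to determine them. Under a symmetric design the two kinds of effects are uncorrelated, and one may hope that ignorance of the main effects costs little. This article quantifies the cost.

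### 1.1 Interaction Estimation, Residuals and Nuisance Parameters

Related work falls into three groups.

The first treats main effects and interactions as one sparse vector. Examples are Bien, Taylor and Tibshirani (2013) and Zhao and Leng (2016). Ye and Yang (2019) obtained minimax rates for the whole regression function, with and without heredity. In that theory the main effects are sparse and are part of the target.

The second group separates the two tasks through the principal Hessian identity of Li (1992). Wang, Jiang and Zhu (2019) proposed penalized interaction estimation (PIE), based on either the responses or the residuals of a linear fit. Tang, Fang and Dong (2020) studied a closely related estimate. A distinctive observation of Wang, Jiang and Zhu is that the linear fit may be poor, or omitted altogether. Their theorems are upper bounds. They leave open how much a poor fit must cost, and whether a procedure that uses no residuals could avoid that cost.

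The third group concerns nuisance parameters in general. Closest to us, Wager et al. (2016) showed that, under a Gaussian design, the variance of a regression-adjusted treatment effect is governed by the prediction error of the adjustment. This describes a family of estimates and does not bound all others. Structure-agnostic lower bounds (Balakrishnan, Kennedy and Wasserman, 2023; Hu and Simchi-Levi, 2026) do apply to all estimates, but they take the worst case over nuisance functions compatible with given error guarantees. They do not exclude that some particular nuisance class is hard to learn and yet easy to eliminate.

### 1.2 Main Effects in an Arbitrary Set

We observe $n$ independent copies of $(\mathbf x,Y)$, where
$$
Y=\mathbf x^{\rm T}\beta+\mathbf x^{\rm T}\Omega\mathbf x-\operatorname{tr}(\Omega)+\varepsilon,\qquad \mathbf x\sim\mathcal N(0,I_p),\quad \varepsilon\sim\mathcal N(0,1), \tag{1.1}
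$$
$\varepsilon$ is independent of $\mathbf x$, and $\Omega$ is symmetric.

Let $\psi=(\psi_e)$ collect the $N=p(p+1)/2$ orthonormal even functions $X_kX_l$, $k<l$, and $(X_k^2-1)/\sqrt2$. The quadratic part of (1.1) equals $\psi(\mathbf x)^{\rm T}\theta$, where $\theta$ has entries $2\Omega_{k,l}$ and $\sqrt2\,\Omega_{k,k}$. We identify $\Omega$ with $\theta$ and note that $\|\Omega\|_F^2=\|\theta\|^2/2$. The support of $\theta$ is denoted by $\mathcal S$.

The parameter space is
$$
\beta\in\mathcal B,\qquad \theta\in\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta\|\le R\},
$$
where $p$, $s\ge1$, $R$ and $\mathcal B$ may depend on $n$. Our only assumption on $\mathcal B$ is the following.

**(R1)** $\mathcal B$ is a nonempty subset of $\{\beta:1+\|\beta\|^2\le R^2\}$, and $2\le R\le\exp(n^{1/20})$.

We call (1.1) with $\Omega=0$ the *linear model*. Its minimax prediction error with $\lfloor m\rfloor$ observations is
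$$
v(m)=\inf_{\widehat\beta}\sup_{\beta\in\mathcal B}E\big(1+\|\widehat\beta-\beta\|^2\big). \tag{1.2}
$$
This is nonincreasing in $m$ and lies in $[1,R^2]$. Estimates may be randomized throughout. We also put
$$
L=\log(N/s),\qquad \Delta_n=sL/n .
$$
The quantity $\Delta_n$ is the classical sparse minimax risk (Donoho et al., 1992) on the scale of $\|\cdot\|_F^2$. It is the benchmark for an oracle who knows $\beta$.

### 1.3 Our Contributions

Assume model (1.1), condition (R1), $L\to\infty$ and $\Delta_n\to0$, and fix $\eta\in(0,1)$.

1. We prove that the worst-case squared error of any estimate of $\Omega$ is at least $\{1-o(1)\}v\{(1+\eta)n\}\Delta_n$, with probability tending to one. The set $\mathcal B$ need not be sparse, convex or symmetric. In particular, the oracle constant can be attained only if the main effects can be estimated consistently from $(1+\eta)n$ observations. To our knowledge, no lower bound of this kind was available for an arbitrary set, even up to constants.

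2. We construct a residual-based estimate whose squared error is at most $\{1+o(1)\}v\{(1-\eta)n\}\Delta_n$, provided that $(R\log R)^2\Delta_n\to0$. Without this proviso we obtain the bound up to a constant factor whenever $s\log(npR)=o(n)$. Thus the principle of fitting the main effects first and then working with residuals is minimax optimal in these ranges, up to a factor $1\pm\eta$ in the sample size.

Section 2 gives the main results, Section 3 applies them to two sets $\mathcal B$, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. THE LOWER BOUND AND THE ESTIMATION PROCEDURE

Throughout, we write $v^+=v\{(1+\eta)n\}$ and $v^-=v\{(1-\eta)n\}$.

### 2.1 The Rationale

For any fixed $\widetilde\beta$, the variable $\psi_e(\mathbf x)(Y-\mathbf x^{\rm T}\widetilde\beta)$ is unbiased for $\theta_e$. The unexplained main effects merely raise the noise variance from $1$ to $1+\|\widetilde\beta-\beta\|^2$. This suggests the upper bound.

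The converse is less evident. Give $\beta$ a prior, and let $f$ be the predictive density of a new response, given its covariates and the other observations. An interaction shifts this density slightly, so its visibility is measured by the Fisher information $\mathcal I_2(f)$, where
$$
\mathcal I_q(f)=\int|f'/f|^q f .
$$
A large prediction error only says that $f$ has a large variance. The Cramér–Rao inequality then bounds $\mathcal I_2(f)$ from below, which is the wrong direction. Indeed, a density with a few distant narrow peaks has a large variance and yet reveals small shifts easily. The next proposition says that every set carries a prior for which the reverse inequality holds.

**Proposition 1.** *Assume (R1), fix $\eta,\gamma\in(0,1)$, and let $u=(1-\gamma)v^+$. For all large $n$ there is a finitely supported prior $\pi$ on $\mathcal B$ with the following property. In the linear model with $\beta\sim\pi$, let $f$ be the conditional density of $Y_{m+1}$ given $\mathbf x_{m+1}$ and the first $m$ observations. Then, uniformly in $m\le(1+\eta/2)n$,*
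$$
E\{u\,\mathcal I_2(f)-1\}_+\to0\qquad\text{and}\qquad u^2E\,\mathcal I_4(f)=O(1).
$$

The proof has three steps.

1. We find a prior whose posterior gives very little mass to every ball of squared radius $u-1$. This uses reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013), a tool that Liu, van Handel and Verdú (2020) applied to coding converses.
2. We split any such posterior into thin shells on which independent draws are nearly orthogonal.
3. We show that a random projection of a shell has nearly the score of a normal density. This is a version, for scores, of the phenomenon of Diaconis and Freedman (1984). Reeves and Pfister (2019) used an entropic version for linear models with product priors.

### 2.2 Interaction Estimation

Let $\chi(w)=\max\{-1,\min(1,w)\}$ and fix a small constant $\gamma_0>0$. Suppose that we are given $m$ observations, a variance level $V$, and residuals
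$$
\widehat r_i=Y_i-\mathbf x_i^{\rm T}\widetilde\beta_{(i)}-\psi(\mathbf x_i)^{\rm T}\widetilde\theta .
$$
With $\lambda=(2VL/m)^{1/2}$ and $\kappa=\lambda/V$, define
$$
z_e=\widetilde\theta_e+\frac1{\kappa m}\sum_{i}\chi\{\kappa\psi_e(\mathbf x_i)\widehat r_i\},\qquad
\widehat\theta_e=\operatorname{sign}(z_e)\{|z_e|-(1+\gamma_0)\lambda\}_+ . \tag{2.1}
$$
The clipping controls the tails, in the spirit of Catoni (2012).

### 2.3 Implementation

To attain the leading constant, almost every observation must serve both to fit $\beta$ and to estimate $\theta$. We therefore cross-fit (Chernozhukov et al., 2018).

An arbitrary estimate of $\beta$ can make the folds strongly dependent. To prevent this, we multiply each observation by a random sign, which is hidden from the fitting step. The sign change preserves the linear model but reverses the interactions. It plays the role of the groupwise centering of Wager et al. (2016). The constants in the algorithm are specified in Appendix E.

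**Algorithm 1.**

*Initialization.*

1. Split the sample into folds $I_0,\dots,I_K$ of equal size.
2. Obtain $\widetilde\theta$ by applying (2.1) to $I_0$, with both pilot estimates set to zero.
3. For $i\notin I_0$, draw independent uniform signs $\xi_i$ and set $(\mathbf x_i^*,Y_i^*)=\xi_i\big(\mathbf x_i,\ Y_i-\psi(\mathbf x_i)^{\rm T}\widetilde\theta\big)$.

*Iteration.* For $k=1,\dots,K$, use only the starred data outside $I_k$.

4. On $K-3$ folds, turn a nearly minimax estimate for (1.2) into a list of candidates, as in Lemma 2.
5. On one further fold, select a candidate by least squares.
6. On the last fold, form a confidence interval for each $\beta_j$. Project the candidate onto the product of these intervals, and call the result $\widehat\beta_k$.

*Output.* Apply (2.1) to $I_1\cup\dots\cup I_K$, with $\widetilde\beta_{(i)}=\widehat\beta_k$ for $i\in I_k$.

### 2.4 Asymptotic Properties

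We use the following further conditions.

**(R2)** $N/s\to\infty$ and $\Delta_n\to0$.

**(R3)** $s\log(npR)=o(n)$.

**(R4)** $(R\log R)^2\Delta_n\to0$.

When $R$ is bounded, (R4) follows from (R2). Suprema below are over $\mathcal B\times\Theta$ unless restricted, and infima are over all estimates.

**Theorem 1.** *In model (1.1), assume (R1) and (R2), and fix $\eta,\gamma\in(0,1)$. Let $a=\{2(1-\gamma)v^+L/n\}^{1/2}$. Then:*

*(i)* $\ \inf\sup\operatorname{pr}\big\{\|\widehat\Omega-\Omega\|_F^2\ge(1-\gamma)v^+\Delta_n\big\}\to1$.

*(ii)* $\ \inf\sup\operatorname{pr}(\widehat{\mathcal S}\ne\mathcal S)\to1$, *even if $\theta$ is known to have exactly $s$ nonzero entries, all equal to $a$.*

*(iii)* $\ \inf\sup\operatorname{pr}\big(\|\widehat\theta-\theta\|_\infty\ge a/2\big)\to1$.

Theorem 1 says that the unknown main effects do at least as much harm as an increase of the error variance from $1$ to $v^+$. The next theorem shows that they do essentially no more.

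**Theorem 2.** *In model (1.1), assume (R1) and (R2), and fix $\eta,\gamma\in(0,1)$.*

*(i) Under (R3), there is an estimate of the form (2.1) such that, for a numerical constant $C$,*
$$\sup\operatorname{pr}\big(\|\widehat\Omega-\Omega\|_F^2>C\eta^{-1}v^-\Delta_n\big)\to0 .$$

*(ii) Under (R4), Algorithm 1 with suitable constants satisfies*
$$\sup\operatorname{pr}\big\{\|\widehat\Omega-\Omega\|_F^2>(1+\gamma)v^-\Delta_n\big\}\to0 .$$

*(iii) Under (R4) and $\log s=o(\log p)$, the estimate in (ii) satisfies $\operatorname{pr}(\widehat{\mathcal S}=\mathcal S)\to1$, uniformly over the parameters with $\min_{e\in\mathcal S}\theta_e^2\ge2(1+\gamma)v^-L/n$.*

Suppose that $v^-/v^+\to1$ as $n\to\infty$ and then $\eta\to0$. Under (R1), (R2) and (R4), the minimax squared error is then $\{1+o(1)\}v(n)\Delta_n$, in the sense of Theorems 1(i) and 2(ii). If also $\log s=o(\log p)$, the signal threshold for support recovery is $\{2v(n)L/n\}^{1/2}$.

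### 2.5 Connections to Penalized Interaction Estimation

If the sample covariance matrix in the PIE criterion is replaced by $I_p$, the minimizer is a soft thresholded moment matrix. Hence (2.1) is a clipped variant of residual-based PIE.

For bounded $R$, model (1.1) meets the regularity conditions of Wang, Jiang and Zhu (2019) with a subexponential response. Their Theorem 1 then bounds the squared Frobenius error by a multiple of $sn^{-1/2}\log p$, provided that $s^2\log p=o(n)$. It does so with an unknown covariance matrix and a fast algorithm, neither of which our Theorem 2 offers. Our lower bound, however, holds in every model containing (1.1). It limits both versions of PIE, the all-pairs-LASSO, and any improvement of them.

## 3. TWO APPLICATIONS

### 3.1 Dense Main Effects

**Corollary 1.** *Let $\mathcal B=\{\beta:\|\beta\|\le\tau\}$ and $R^2=\max(4,1+\tau^2)$. Assume (R1) and (R2).*

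*(i) If $p/n\to\infty$, then $v^\pm=\{1+o(1)\}(1+\tau^2)$. Moreover, $\Omega$ can be estimated uniformly consistently in Frobenius norm if and only if $\tau^2\Delta_n\to0$.*

*(ii) If $\tau$ is fixed and $p/n\to\rho\in(0,\infty)$, the minimax squared error is $\{v_*+o(1)\}\Delta_n$, where*
$$
v_*=1+\frac{\tau^2(\rho-1)-\rho+\big[\{\tau^2(\rho-1)-\rho\}^2+4\rho^2\tau^2\big]^{1/2}}{2\rho}.
$$

When $p\gg n$, therefore, no method removes any fixed fraction of the variance due to dense main effects. When $p$ is comparable to $n$, a definite fraction can be removed. For $p=n$ and $\tau^2=6$, for example, the effective noise variance falls from $7$ to $3$ and no further.

### 3.2 Poor Pilot Estimates

Suppose that we hold a fixed pilot estimate, and know only that its $\ell_1$ error is at most $\tau$. Subtracting its fitted values makes $\mathcal B$ an $\ell_1$ ball.

**Corollary 2.** *Let $\mathcal B=\{\beta:\|\beta\|_1\le\tau\}$ with $1\le\tau\le n$, and let $R=2\tau$. Assume $p\ge n^2$, (R2) and (R3). An estimate with $\|\widehat\Omega-\Omega\|_F^2=O_p(\Delta_n)$, uniformly over $\mathcal B\times\Theta$, exists if and only if $\tau=O\{(n/\log p)^{1/2}\}$.*

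For comparison, Theorem 2 of Wang, Jiang and Zhu (2019) keeps its slower rate for $\ell_1$ errors of order $o(n^{1/4})$ when the response is subexponential. It allows the pilot estimate to depend on the sample.

## 4. DISCUSSION

In model (1.1), consistent estimation of the interactions does not require consistent estimation of the main effects. Estimation with the oracle constant does require it, up to a factor $1+\eta$ in the sample size. This holds for every set satisfying (R1), so no special structure of the main effects allows one to eliminate them without being able to learn them.

The proof of the lower bound uses only the evenness and the moments of the functions $\psi_e$. The upper bounds are more restrictive. They use the known covariance matrix and error variance, as well as $\mathcal B$, $s$ and $R$, and the lists in Algorithm 1 can be of superpolynomial size. We have not determined whether the leading constant in Theorem 2(ii) remains attainable without (R4).

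## APPENDIX

The letters $C$ and $c$ denote positive constants that may change between occurrences, and $n$ is taken to be large. We repeatedly use Gaussian hypercontractivity (Janson, 1997, Chapter 5). If $U$ is a polynomial of degree at most $k$ in normal variables, then
$$
\|U\|_{L^q}\le(q-1)^{k/2}\|U\|_{L^2},\qquad q\ge2. \tag{A.1}
$$

### Appendix A: Some Useful Lemmas

**Lemma 1.** *Let $Z_1,\dots,Z_M$ be nonzero polynomials of degree at most two in $(\mathbf x,\varepsilon)$, and put $\sigma_j^2=EZ_j^2$. Let $\widehat j$ minimize the average of $Z_j^2$ over $m$ independent copies. For $\gamma\in(0,1)$ there is $c=c(\gamma)>0$ such that*
$$
\operatorname{pr}\big\{\sigma^2_{\widehat j}>(1+\gamma)\min_j\sigma_j^2\big\}\le Me^{-cm}+e^{2-cm^{1/4}} .
$$

*Proof of Lemma 1.* Put $W_j=Z_j^2/\sigma_j^2$, and let $\overline W_j$ be its average. By (A.1), $EW_j^2\le81$, so $Ee^{-tW_j}\le\exp(-t+81t^2/2)$ for $t\ge0$. Hence $\operatorname{pr}(\overline W_j<1-\gamma/3)\le e^{-cm}$.

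Next, $\overline W_j-1$ has degree at most four, so its $L^q$ norm is at most $9q^2m^{-1/2}$. Markov's inequality with $q=cm^{1/4}$ gives $\operatorname{pr}(\overline W_j>1+\gamma/3)\le e^{2-cm^{1/4}}$.

Apply the first bound to every $j$ and the second to a minimizer of $\sigma_j^2$. The claim follows because $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$. ∎

Define the ball of *size* $r$ by
$$B(b,r)=\{\beta:1+\|\beta-b\|^2\le r\}.$$
It is empty if $r<1$. The next lemma turns an estimate that rarely succeeds into a list that almost always does.

**Lemma 2.** *Assume (R1), $m\le2n$ and $1\le H\le n$. Suppose that an estimate $\widetilde\beta$, based on $m$ observations from the linear model, satisfies $\operatorname{pr}\{\beta\in B(\widetilde\beta,u)\}\ge e^{-H}$ for all $\beta\in\mathcal B$. From the same observations one can form a randomized list of at most $\exp\{C(nH)^{1/2}\log R\}$ vectors with the following property. For each $\beta\in\mathcal B$, with probability at least $1-2e^{-H}$, the list contains some $b$ with $\beta\in B(b,u)$.*

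*Proof of Lemma 2.* Fix $\beta$. Let $P$ be the law of one observation, and let $S(D)\in[0,1]$ be the success probability of $\widetilde\beta$ given the data $D$. Put $\rho=(H/n)^{1/2}/2$. For a law $Q$, let $T_QS(D)$ be the mean of $S$ after each observation is replaced, independently with probability $\rho$, by a draw from $Q$.

Corollary 1.11 of Mossel, Oleszkiewicz and Sen (2013) states that $\|T_PF\|_{L^q}\ge\|F\|_{L^{q'}}$ for positive $F$ on a finite product space, whenever $q<q'<1$ and $(1-\rho)^{-1}\ge(1-q)/(1-q')$. It extends to $S$: apply it to the conditional expectations of $S+c$ on finite product partitions, refine the partitions, and let $c\downarrow0$. Taking $q'=-q=\rho/2$ gives
$$
E(T_PS)^{-\rho/2}\le(ES^{\rho/2})^{-1}\le e^H .
$$
By Markov's inequality, with probability at least $1-e^{-H}$,
$$T_PS(D)\ge w:=e^{-4H/\rho}=\exp\{-8(nH)^{1/2}\}.$$

Let $Q$ be the law under which $\mathbf x\sim\mathcal N(0,I_p)$ and $Y\sim\mathcal N(0,4R^2)$ are independent. It does not depend on $\beta$, and
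$$
E_Q(dP/dQ)^2\le2R\,E_P\exp\{Y^2/(8R^2)\}\le3R .
$$
The number of replaced observations is binomial with mean at most $(nH)^{1/2}$. By Chernoff's bound, it exceeds $k=11(nH)^{1/2}$ with probability at most $w/2$. Discard that event and apply the Cauchy–Schwarz inequality. On $\{T_PS\ge w\}$ we obtain
$$(w/2)^2\le(3R)^k\,T_QS(D).$$
Hence $T_QS(D)\ge w':=\exp\{-C(nH)^{1/2}\log R\}$ on this event. List the values of $\widetilde\beta$ on $\lceil H/w'\rceil$ independent $Q$-perturbations of $D$. Given $D$, all of them fail with probability at most $e^{-H}$. ∎

### Appendix B: The Thresholded Estimation

**Lemma 3.** *Assume (R2) and $m\asymp n$ in (2.1). Suppose that an event $G$ satisfies $\operatorname{pr}(G)\to1$ and that, for each fixed real $t$,*
$$
\max_e\log E\big[\exp\{t\kappa m(z_e-\theta_e)\}1_G\big]\le\{t^2+o(1)\}L. \tag{B.1}
$$
*Then the following hold with probability tending to one.*

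*(i)* $\|\widehat\theta-\theta\|\le(1+2\gamma_0)s^{1/2}\lambda$.

*(ii)* $\widehat{\mathcal S}=\mathcal S$, *if $\log s=o(L)$ and $\min_{e\in\mathcal S}|\theta_e|>(1+2\gamma_0)\lambda$.*

*Condition (B.1) holds, with $G$ the whole space, if the pilot estimates are nonrandom, $\widetilde\beta_{(i)}$ does not depend on $i$, and $V\ge81E\widehat r_i^{\,2}$.*

*Proof of Lemma 3.* Since $\kappa m\lambda=2L$, for fixed $t>0$ and all $y>0$ we have
$$
\operatorname{pr}(|z_e-\theta_e|>y\lambda,\ G)\le2\exp\big[\{t^2-2ty+o(1)\}L\big], \tag{B.2}
$$
where the $o(1)$ term does not depend on $y$ or $e$. Integrating with $t=1$ gives, for $e\notin\mathcal S$,
$$E(\widehat\theta_e^{\,2}1_G)\le\lambda^2s/(NL^2).$$
Integrating with an arbitrarily small $t$ gives $E\{(z_e-\theta_e)^21_G\}=o(\lambda^2)$. Now
$$
\|\widehat\theta-\theta\|\le(1+\gamma_0)s^{1/2}\lambda+\Big\{\sum_{e\in\mathcal S}(z_e-\theta_e)^2+\sum_{e\notin\mathcal S}\widehat\theta_e^{\,2}\Big\}^{1/2},
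$$
so (i) follows from Markov's inequality. For (ii), use (B.2) with $(t,y)=(1,1+\gamma_0)$ off $\mathcal S$ and with $t=y=\gamma_0$ on $\mathcal S$, and take a union bound.

For the last claim, let $W=\psi_e(\mathbf x_i)\widehat r_i$. Then $EW=\theta_e-\widetilde\theta_e$, and $EW^2\le V$ by (A.1). Note that $\kappa^2V=2L/m\to0$. Since $W$ has degree at most four, (A.1) also gives
$$
\begin{aligned}
E\chi(\kappa W)&=\kappa EW+o(\kappa^2V),\qquad E\chi(\kappa W)^2\le\kappa^2V,\\
E|\chi(\kappa W)|^q&\le C(\kappa^2V)^{q/2},\qquad q=3,4.
\end{aligned} \tag{B.3}
$$
Therefore $\log Ee^{t\chi(\kappa W)}\le t\kappa EW+\{t^2+o(1)\}\kappa^2V/2$. Summing over the $m$ observations gives (B.1). ∎

### Appendix C: Proof of Proposition 1

Let $\mu_m$ denote the posterior law of $\beta$ after $m$ observations from the linear model.

**Lemma 4.** *There is a finitely supported prior on $\mathcal B$ such that*
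$$E\sup_b\mu_m\{B(b,u)\}\le\exp(-n^{3/4})\qquad\text{for all } m\le(1+\eta/2)n .$$

*Proof of Lemma 4.* Projecting an estimate onto $\{b:\|b\|\le R\}$ cannot increase its error. For such estimates the loss in (1.2) is at most $5R^2$, and the risk functions have a common Lipschitz constant in $\beta$. We may therefore choose a finite net $\mathcal B_0\subset\mathcal B$ whose minimax prediction error at sample size $(1+\eta)n$ is at least $v^+-1/n$.

The left side of the claim is the largest Bayes probability of $\{\beta\in B(\widetilde\beta,u)\}$ over all estimates $\widetilde\beta$. It increases with $m$, so we take $m=\lfloor(1+\eta/2)n\rfloor$. Put $H=n^{3/4}$, and suppose that the claim fails for every prior on $\mathcal B_0$.

The vectors of success probabilities of randomized estimates form a convex subset of $[0,1]^{\mathcal B_0}$, and the set of priors is compact. By the finite dimensional minimax theorem, one estimate succeeds with probability at least $e^{-H}$ at every $\beta\in\mathcal B_0$.

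Lemma 2 now gives a list of size $\exp(Cn^{7/8+1/20})=e^{o(n)}$. Select from it by Lemma 1, using $\lfloor\eta n/3\rfloor$ further observations, and project the result. Its risk on $\mathcal B_0$ is at most
$$
(1+\gamma)u+CR^2\exp(-cn^{1/4})=(1-\gamma^2)v^++o(1).
$$
Since $v^+\ge1$, this contradicts the choice of $\mathcal B_0$. ∎

Put $\ell=\lceil n^{1/16}\rceil$ and $\delta=\ell^{-8}$, so that $\log R=o(\ell)$. We call a probability measure $\nu$ a *shell of size $r$* if it is supported on $B(b,r)\setminus B\{b,(1-\delta)r\}$ for some $b$, and
$$
\sup_{b'}\nu\big[B\{b',(1-\delta)r\}\big]\le2e^{-\ell^2}. \tag{C.1}
$$

**Lemma 5.** *Let $\mu$ be a finitely supported probability measure on $B(0,R^2)$ with $\sup_b\mu\{B(b,u)\}\le\exp(-n^{3/4}/2)$. Then $\mu$ is a mixture of shells with sizes in $[\max(1,u),R^2]$ and a remainder of weight at most $e^{-\ell^2}$.*

*Proof of Lemma 5.* Let $\mu'$ be the part of $\mu$ not yet allocated, and suppose that its mass exceeds $e^{-\ell^2}$. Start from the ball $B(0,R^2)$. From a ball $B$ of size $r$, move to any ball $B'$ of size $(1-\delta)r$ with $\mu'(B')>e^{-\ell^2}\mu'(B)$, if one exists.

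Nonempty balls have size at least one, so there are at most $2\delta^{-1}\log R$ moves. The final ball $B(b,r)$ has mass at least
$$
\exp\{-\ell^2(1+2\delta^{-1}\log R)\}>\exp(-n^{3/4}/2).
$$
Hence $r>u$. As no further move is possible, $B(b,r)\setminus B\{b,(1-\delta)r\}$ carries at least half of the $\mu'$-mass of $B(b,r)$, and the normalized restriction of $\mu'$ to this set satisfies (C.1).

Allocate this restriction and repeat. The process ends because the support is finite. ∎

**Lemma 6.** *Let $\beta$ be drawn from a shell $\nu$ of size $r\in[1,R^2]$, independently of $(\mathbf x,\varepsilon)$. Let $f$ be the conditional density of $\mathbf x^{\rm T}\beta+\varepsilon$ given $\mathbf x$. Then $E|r\mathcal I_2(f)-1|\to0$ and $r^2E\mathcal I_4(f)\le C$, uniformly in $\nu$.*

*Proof of Lemma 6.* Let $\phi_t$ be the $\mathcal N(0,t)$ density, and put $\phi=\phi_1$. Define
$$
z=(\beta-b)/r^{1/2},\qquad\sigma=r^{-1/2},\qquad t_z=\sigma^2+\|z\|^2\in(1-\delta,1].
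$$
Given $\mathbf x$, the variable $W=\mathbf x^{\rm T}z+\sigma\varepsilon$ has density
$$g(y)=\int\phi_{\sigma^2}(y-\mathbf x^{\rm T}z)\,d\nu ,$$
and $\mathcal I_q(g)=r^{q/2}\mathcal I_q(f)$.

*Step 1: near orthogonality.* If $w$ is a unit vector and $w^{\rm T}z\ge\delta^{1/2}$, then $\sigma^2+\|z-\delta^{1/2}w\|^2\le1-\delta$. By (C.1), independent copies $z,z'$ therefore satisfy
$$
\operatorname{pr}(|z^{\rm T}z'|>\delta^{1/2})\le4e^{-\ell^2}. \tag{C.2}
$$

*Step 2: a pointwise estimate.* Fix $|y|\le\ell^{1/2}$ and $d\in\{0,1\}$. Write the Hermite expansion in $\mathbf x$ as $g^{(d)}(y)/\phi(y)=\sum_{k\ge0}U_k$, where $U_k$ is the component of degree $k$.

For smooth bounded $h$ with bounded derivatives, the degree $k$ components of $h(\mathbf x^{\rm T}z)$ and $h(\mathbf x^{\rm T}z')$ have inner product
$$Eh^{(k)}(\mathbf x^{\rm T}z)\,Eh^{(k)}(\mathbf x^{\rm T}z')\,(z^{\rm T}z')^k/k! .$$
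Taking $h=\phi_{\sigma^2}^{(d)}(y-\cdot)$, we get
$$
\phi(y)^2EU_k^2=\frac1{k!}\iint\phi_{t_z}^{(k+d)}(y)\,\phi_{t_{z'}}^{(k+d)}(y)\,(z^{\rm T}z')^k\,d\nu\,d\nu . \tag{C.3}
$$
The Hermite polynomials satisfy $|{\rm He}_k(y)|\le E|y+{\rm i}\varepsilon|^k\le(|y|+k^{1/2})^k$. Consequently,
$$|\phi_t^{(k)}(y)|\le(k!)^{1/2}(C\ell)^{k/2}\phi(y),\qquad k\ge1,\ t\in(1-\delta,1].$$
We use this bound in (C.3) for the pairs with $|z^{\rm T}z'|\le\delta^{1/2}=\ell^{-4}$.

For any other pair, the Cauchy–Schwarz inequality and Parseval's identity bound the sum over $k$ of the absolute inner products by $\sup h^2\le R^4$. Together with (C.2) and $\phi(y)^2\ge e^{-\ell}/(2\pi)$, this gives
$$
EU_k^2\le\ell(C\ell^{-3})^k+b_k\quad(k\ge1),\qquad b_k\ge0,\quad\sum_kb_k\le e^{-\ell^2/2}.
$$
Apply (A.1) to the low degrees and orthogonality to the high degrees:
$$
\Big\|\sum_{k=1}^{\ell}U_k\Big\|_{L^\ell}\le\sum_{k=1}^\ell\ell^{k/2}\|U_k\|_{L^2}\le C\ell^{-1/2},\qquad E\Big(\sum_{k>\ell}U_k\Big)^2\le e^{-2\ell}.
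$$
The heat equation gives $|U_0-\phi^{(d)}(y)/\phi(y)|\le C\delta\ell^{3/2}$. By Markov's inequality,
$$
\operatorname{pr}\big\{|g^{(d)}(y)-\phi^{(d)}(y)|>\ell^{-1/4}\phi(y)\big\}\le e^{-\ell}. \tag{C.4}
$$

*Step 3: the score.* Put $\Xi=g'(W)/g(W)+W$. Call $(\mathbf x,y)$ good if $|y|\le\ell^{1/2}$ and the event in (C.4) occurs for neither value of $d$. If $(\mathbf x,W)$ is good, then $|\Xi|\le2\ell^{-1/4}(1+|W|)$.

Marginally, $W$ is a mixture of centered normal variables with variances at most one. Also $g\le R$. By Fubini's theorem, $(\mathbf x,W)$ fails to be good with probability at most
$$2e^{-\ell/2}+4\ell^{1/2}Re^{-\ell}\le3e^{-\ell/2}.$$
Since $g'(W)/g(W)=-E(\varepsilon\mid\mathbf x,W)/\sigma$, we have $E\Xi^8\le CR^8$. It follows that
$$E\Xi^4\le C\ell^{-1}+CR^4e^{-\ell/4}\to0 .$$
Hence $E\mathcal I_4(g)\le C$ and $E|\mathcal I_2(g)-E(W^2\mid\mathbf x)|\to0$.

Finally, $E(W^2\mid\mathbf x)=\sigma^2+\mathbf x^{\rm T}E(zz^{\rm T})\mathbf x$ has mean in $(1-\delta,1]$. Its variance is $2E(z^{\rm T}z')^2$, which tends to zero by (C.2). ∎

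*Proof of Proposition 1.* Take the prior of Lemma 4. By Markov's inequality, Lemma 5 applies to $\mu_m$ except on an event of probability at most $\exp(-n^{3/4}/2)$.

The functionals $\mathcal I_2$ and $\mathcal I_4$ are convex in $f$. In particular, they are at most $1$ and $3$ on location mixtures of $\phi$. The exceptional event and the remainder in Lemma 5 therefore contribute at most $CR^4e^{-\ell^2}=o(1)$ to either expectation. Each shell has size $r\ge u$, so convexity and Lemma 6 give both claims. ∎

### Appendix D: Proof of Theorem 1

We first treat a single interaction at an unknown location. As in the converse of Arimoto (1973), we bound an $\ell_\alpha$ norm of the posterior, with $\alpha$ slightly larger than one. Here the observations are dependent through $\beta$, so we introduce the signal into one observation at a time.

**Lemma 7.** *Let $u$ and $\pi$ be as in Proposition 1, and suppose that $M\to\infty$ and $\log M=o(n)$. Let $\psi_1,\dots,\psi_M$ be even functions with $E\psi_j^2\le1$ and $E\psi_j^8\le C$. Let $J$ be uniform on $\{1,\dots,M\}$ and independent of $\beta\sim\pi$. Suppose that we observe $(\mathbf x_i,Y_i)$, $i\le n$, where*
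$$
Y_i=\mathbf x_i^{\rm T}\beta+a\psi_J(\mathbf x_i)+\varepsilon_i,\qquad a^2\le2(1-\gamma)u\log(M)/n .
$$
*Then $\sup_{\widehat J}\operatorname{pr}(\widehat J=J)\to0$.*

*Proof of Lemma 7.* Fix $\Gamma>0$ and put $\alpha=1+\Gamma/\log M$, so that $\alpha\le2$ for large $n$.

*Step 1: the interpolation.* Let $\mathcal E(k,l)$ be the experiment with $k$ observations as above and $l$ observations from the linear model, all sharing the same $\beta$. Let ${\rm MI}(k,l)\le\log M$ be its mutual information with $J$. This is nondecreasing in $l$. For $m\ge n$ and $0\le k<n$, put
$$\iota_k={\rm MI}(k,m-k)-{\rm MI}(k,m-k-1).$$
For each $k$, the sum of $\iota_k$ over $m$ telescopes to at most $\log M$. We can thus fix an integer $m\in[n,(1+\eta/2)n]$ such that
$$
n^{-1}\sum_{k<n}\iota_k\le2\log(M)/(\eta n)\to0. \tag{D.1}
$$
Let $\Phi_k$ be the expected $\ell_\alpha$ norm of the posterior probability vector of $J$ in $\mathcal E(k,m-k)$. Then
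$$\Phi_0=M^{1/\alpha-1}=e^{-\Gamma/\alpha},\qquad\operatorname{pr}(\widehat J=J)\le\Phi_n .$$

*Step 2: one increment.* Let $D$ be the data of $\mathcal E(k,m-k-1)$, and put $q_j=\operatorname{pr}(J=j\mid D)$. For a new pair $(\mathbf x,\varepsilon)$, let $f_j$ be the density of $\mathbf x^{\rm T}\beta+\varepsilon$ given $D$, $\mathbf x$ and $J=j$. Given $J$, the signal can be subtracted from $D$. Hence $f_J$ has the law of the predictive density in Proposition 1 with $m-1$ observations, and
$$
E\sum_jq_j\{u\mathcal I_2(f_j)-1\}_+\to0,\qquad u^2E\sum_jq_j\mathcal I_4(f_j)\le C, \tag{D.2}
$$
uniformly in $k$. For $|t|\le1$, define
$$
c_j=a\psi_j(\mathbf x),\qquad g_j(y)=q_jf_j(y-tc_j),\qquad G=\|(g_j)_j\|_\alpha,\qquad\Psi(t)=\int G\,dy .
$$
Then $E\Psi(0)=\Phi_k$ and $E\Psi(1)=\Phi_{k+1}$. Replacing $\mathbf x$ by $-\mathbf x$ reflects each $f_j$ and leaves $c_j$ unchanged. Thus $E\Psi(-1)=E\Psi(1)$, and
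$$
\Phi_{k+1}-\Phi_k=\frac12E\int_{-1}^1(1-|t|)\Psi''(t)\,dt . \tag{D.3}
$$

Each $f_j$ is a finite normal mixture, so we may differentiate under the integral sign, and boundary terms vanish. Put $S_j=g_j'/g_j$, and let $\langle\cdot\rangle$ denote the average over $j$ with weights $(g_j/G)^\alpha$. Direct differentiation gives
$$
\begin{aligned}
\partial_t^2G&=G\big\{\alpha\langle c^2S^2\rangle+\langle c^2S'\rangle-(\alpha-1)\langle cS\rangle^2\big\},\\
\partial_y\big(G\langle c^2S\rangle\big)&=G\big\{\alpha\langle c^2S^2\rangle+\langle c^2S'\rangle-(\alpha-1)\langle c^2S\rangle\langle S\rangle\big\}.
\end{aligned}
$$
The second line integrates to zero. Therefore
$$
\Psi''(t)=(\alpha-1)\int G\big\{\langle c^2S\rangle\langle S\rangle-\langle cS\rangle^2\big\}dy .
$$
Write $A_{jl}(g)=g_j^\alpha g_l^\alpha\|g\|_\alpha^{1-2\alpha}$. Dropping the negative term and using $2S_jS_l\le S_j^2+S_l^2$, we obtain
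$$
\Psi''(t)\le(\alpha-1)a^2\int\sum_{j,l}A_{jl}(g)\,\psi_j^2\,\frac{S_j^2+S_l^2}2\,dy . \tag{D.4}
$$

*Step 3: freezing the weights.* The array $A(g)$ is symmetric and homogeneous of degree one, and
$$\sum_lA_{jl}(g)\le g_j,\qquad\sum_{j,l}A_{jl}(g)=\|g\|_\alpha .$$
Moreover, $\sum_{j,l}|\partial A_{jl}/\partial g_i|\le(4\alpha-1)(g_i/\|g\|_\alpha)^{\alpha-1}\le7$. Thus $A$ is $7$-Lipschitz from $\ell_1$ to $\ell_1$.

Put $\bar f=\sum_jq_jf_j$, so that $\iota_k=E\sum_jq_j{\rm KL}(f_j\,\|\,\bar f)$. We have $\|f(\cdot-c)-f\|_{L^1}\le|c|\,\mathcal I_2(f)^{1/2}$ for each of our densities. Pinsker's inequality and (D.2) then give
$$
E\sum_jq_j\|f_j(\cdot-tc_j)-\bar f\|_{L^1}\le d_k:=Cau^{-1/2}+(2\iota_k)^{1/2}.
$$

Let $i$ stand for either of the indices $j$ and $l$. Consider the two measures on $(D,\mathbf x,y,j,l)$ with densities
$$A_{jl}(g)\qquad\text{and}\qquad A_{jl}(q)f_i(y-tc_i),$$
taken with respect to the law of $(D,\mathbf x)$, Lebesgue measure and counting measure. Comparing each with $A_{jl}(q)\bar f(y)$ shows that their $L^1$ distance is at most $8d_k$.

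Under either measure, $\psi_j^8$ has integral at most $C$, and $S_i^4$ has integral at most $Cu^{-2}$. This follows from the bound on the row sums of $A$, the independence of $\mathbf x$ and $D$, and (D.2). Hölder's inequality with exponents $4,4,2$ now yields
$$
E\int\sum_{j,l}A_{jl}(g)\psi_j^2S_i^2\,dy\le E\sum_{j,l}A_{jl}(q)\psi_j^2\,\mathcal I_2(f_i)+Cu^{-1}d_k^{1/4}. \tag{D.5}
$$

On the right side, use $u\mathcal I_2(f_i)\le1+Z_i$ with $Z_i=\{u\mathcal I_2(f_i)-1\}_+$. By independence and Jensen's inequality,
$$E\sum_{j,l}A_{jl}(q)\psi_j^2\le E\|q\|_\alpha\le\Phi_k .$$
By Hölder's inequality, $\mathcal I_2^2\le\mathcal I_4$ and (D.2),
$$
E\sum_{j,l}A_{jl}(q)\psi_j^2Z_i\le C\Big(E\sum_jq_jZ_j\Big)^{1/2}\Big(E\sum_jq_jZ_j^2\Big)^{1/4}=o(1).
$$

*Step 4: conclusion.* We have $(\alpha-1)a^2/(2u)\le(1-\gamma)\Gamma/n$. Hence (D.3)–(D.5) give, uniformly in $k$,
$$
\Phi_{k+1}\le\Phi_k+\frac{(1-\gamma)\Gamma}n\big\{\Phi_k+Cd_k^{1/4}+o(1)\big\}.
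$$
By (D.1) and $a^2/u\to0$, the average of $d_k^{1/4}$ over $k<n$ tends to zero. Thus
$$\Phi_n\le e^{(1-\gamma)\Gamma}\{e^{-\Gamma/\alpha}+o(1)\}\to e^{-\gamma\Gamma}.$$
As $\Gamma$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 1.* Take $s$ disjoint blocks of $M=\lfloor N/s\rfloor$ coordinates. Independently in each block, set one uniformly chosen coordinate of $\theta$ equal to $a$, and set all other coordinates to zero. Then $\|\theta\|^2=sa^2\le2R^2\Delta_n$, so $\theta\in\Theta$ for large $n$.

Draw $\beta$ independently from the prior of Proposition 1, with $\gamma/3$ in place of $\gamma$. Since $\log M\sim L$ and $(1-\gamma/3)^2>1-\gamma$, Lemma 7 applies to any one block once the others are revealed. So the location in a given block can be identified only with probability $o(1)$. This proves (ii). Part (iii) follows, because an error below $a/2$ would identify $\mathcal S$.

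For (i), let $q$ be the posterior probability vector of the location in one block. We have just shown that $E\|q\|^2\le E\|q\|_\infty\to0$. The posterior mean $\bar\theta$ therefore satisfies $E\|\bar\theta\|^2=o(sa^2)$.

Suppose that $\|\widehat\theta-\theta\|^2<(1-\gamma)sa^2$. Then $\widehat\theta\ne0$, and the unit vector $w$ with entries $|\widehat\theta_e|/\|\widehat\theta\|$ satisfies $w^{\rm T}\theta>(\gamma s)^{1/2}a$. Since $w^{\rm T}\theta\ge0$, Markov's inequality given the data and $\widehat\theta$ bounds the probability of this event by
$$E\|\bar\theta\|\big/\{(\gamma s)^{1/2}a\}\to0 .$$
Hence $\|\widehat\Omega-\Omega\|_F^2\ge(1-\gamma)^2v^+\Delta_n$ with probability tending to one, uniformly over estimates. Replacing $\gamma$ by $\gamma/2$ proves (i). ∎

### Appendix E: Proof of Theorem 2

All bounds below are uniform over $\mathcal B\times\Theta$.

*Part (i).* Take an estimate for the linear model with $\lfloor(1-\eta)n\rfloor$ observations whose maximum risk in (1.2) is at most $2v^-$. Its loss is at most $4v^-$ with probability at least $1/2$. Lemma 2 with $H=\log n$ turns it into a list of size $e^{o(n)}$.

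The set $\Theta$ has an $n^{-1}$-net of size at most $(3NnR)^s$, which is $e^{o(n)}$ by (R3). For each $\theta'$ in the net, form the list from the pairs $(\mathbf x_i,Y_i-\psi(\mathbf x_i)^{\rm T}\theta')$, $i\le(1-\eta)n$. For the point $\theta'$ nearest to $\theta$, the law of these pairs has Kullback–Leibler divergence at most $1/(2n)$ from the linear model.

With probability tending to one, one of the resulting $e^{o(n)}$ candidates $(b,\theta')$ thus has prediction error at most $4v^-+n^{-2}$. By Lemma 1, least squares on $\lfloor\eta n/2\rfloor$ new observations selects a candidate with prediction error at most $5v^-$. Condition on it, and apply Lemma 3 to the remaining observations with $V=405v^-$ and $\gamma_0=1/2$. This proves (i).

*Parts (ii) and (iii).* Choose $\gamma_0$ and $K$ such that
$$
(1+2\gamma_0)^2(1+\gamma_0)^6<1+\gamma,\qquad\frac{K-3}{K+1}>1-\eta,\qquad\frac{K+1}K<1+\gamma_0 .
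$$
Each fold has $\lfloor n/(K+1)\rfloor$ observations, and the output step uses $V=(1+\gamma_0)^5v^-$. Constants may now depend on $K$.

*Step 1: the pilot estimate.* Since $EY^2\le2R^2$, Lemma 3 with variance level $162R^2$ shows that, with probability tending to one,
$$\|\widetilde\theta-\theta\|\le\zeta:=CR\Delta_n^{1/2}.$$
By (R4), $\zeta\log R\to0$. Condition on such a $\widetilde\theta$, and put $w=\psi^{\rm T}(\theta-\widetilde\theta)$. As $w$ is even,
$$
Y_i^*=\mathbf x_i^{*\rm T}\beta+\xi_iw(\mathbf x_i^*)+\varepsilon_i^*,
$$
where $\xi_i$, $\mathbf x_i^*$ and $\varepsilon_i^*=\xi_i\varepsilon_i$ are independent. By convexity, the law of the starred data has divergence at most $n\zeta^2/2$ from the linear model.

*Step 2: the main effects.* Take an estimate with maximum risk at most $(1+\gamma_0)v^-$. Its loss is at most $(1+\gamma_0)^2v^-$ with probability at least $\gamma_0/(1+\gamma_0)$. Apply Lemma 2 with $H=n\zeta/\log R$, which tends to infinity. The list has size at most $\exp\{Cn(\zeta\log R)^{1/2}\}=e^{o(n)}$.

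For any event $F$, we have $P'(F)\le\{{\rm KL}(P'\|P)+\log2\}/\log\{1/P(F)\}$. On the starred data, the list therefore fails with probability at most
$$(n\zeta^2/2+\log2)/(H-\log2)\to0 .$$
Squared residuals do not depend on the signs, so Lemma 1 applies to the selection step. With probability tending to one, it returns $\check\beta$ with $1+\|\check\beta-\beta\|^2\le(1+\gamma_0)^4v^-$.

Given such a $\check\beta$, the variable $\check\beta_j+X_j^*(Y^*-\mathbf x^{*\rm T}\check\beta)$ has mean $\beta_j$ and variance at most $Cv^-$. Divide the last fold into $\lceil16\log p\rceil$ groups and take the median of the group means. This is possible because (R2) implies $\log p=o(n)$. By the Chebyshev and Hoeffding inequalities, all $p$ medians lie within
$$d=C(v^-\log p/n)^{1/2}$$
of their targets with probability at least $1-1/p$.

Use the intervals of half-width $d$ around the medians in line 6 of Algorithm 1. Projection onto a box containing $\beta$ cannot increase the error. Hence the event
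$$
G_k=\big\{1+\|\widehat\beta_k-\beta\|^2\le(1+\gamma_0)^4v^-,\ \ \|\widehat\beta_k-\beta\|_\infty\le2d\big\}
$$
has probability tending to one.

Fix $e$ and $i\in I_k$, and put $W_i=\psi_e(\mathbf x_i)\widehat r_i$. Condition on a value of $\widehat\beta_k$ satisfying $G_k$. Remove from $\widehat r_i$ the term $w(\mathbf x_i)$ and the at most two linear terms in the covariates of $\psi_e$. What remains is independent of $\psi_e(\mathbf x_i)$. By (A.1),
$$
\|W_i\|_{L^2}\le(1+\gamma_0)^2(v^-)^{1/2}+C(d+\zeta)\le V^{1/2}.
$$
Also $EW_i=\theta_e-\widetilde\theta_e$. So (B.3) holds for $W_i$, conditionally on $\widehat\beta_k$.

*Step 3: dependence between the folds.* Write $\chi(\kappa W_i)=\xi_ic_i$, where
$$c_i=\chi\big\{\kappa\psi_e(\mathbf x_i^*)(Y_i^*-\mathbf x_i^{*\rm T}\widehat\beta_k)\big\}.$$
Let $\mathcal F$ be generated by all starred data and the randomization of the lists. The $c_i$ and the event $G=\bigcap_kG_k$ are $\mathcal F$-measurable. Given $\mathcal F$, the signs are independent, with means
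$$h_i=\tanh\big\{w(\mathbf x_i^*)(Y_i^*-\mathbf x_i^{*\rm T}\beta)\big\}.$$
Hoeffding's lemma, followed by Hölder's inequality across the folds, gives
$$
E\Big[\exp\Big(t\sum_i\xi_ic_i\Big)1_G\Big]\le\prod_{k=1}^K\Big(E\Big[\exp\Big\{K\sum_{i\in I_k}(th_ic_i+t^2c_i^2/2)\Big\}1_{G_k}\Big]\Big)^{1/K}.
$$

Let $E_k$ denote expectation given $\widehat\beta_k$. Under $E_k$, the terms in fold $k$ are independent, identically distributed and bounded, and $E_k(h_ic_i)=E_k\chi(\kappa W_i)$. By (A.1), $Eh_i^4\le C\zeta^4$. On $G_k$, it follows from (B.3) that $E_k(h_i^2c_i^2+c_i^4)=o(\kappa^2V)$. A second order expansion of the exponential then gives
$$
\log E_k\exp\{K(th_ic_i+t^2c_i^2/2)\}\le K\big[t\kappa(\theta_e-\widetilde\theta_e)+\{t^2+o(1)\}\kappa^2V/2\big].
$$
The factor $K$ cancels against the exponent $1/K$. This proves (B.1) with $m=K\lfloor n/(K+1)\rfloor$.

Finally, $\lambda^2\le2(1+\gamma_0)^6v^-L/n$ for large $n$, and $\log s=o(\log p)$ implies $\log s=o(L)$. Parts (ii) and (iii) now follow from Lemma 3. ∎

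### Appendix F: Proofs of the Corollaries

*Proof of Corollary 1.* (i) The zero estimate shows that $v(m)\le1+\tau^2$. Now let $\beta$ be uniform on the sphere of radius $\tau$. Changing the sign of its component orthogonal to $\mathbf x_1,\dots,\mathbf x_m$ preserves both the prior and the data. That component thus has posterior mean zero, and $v(m)\ge1+\tau^2(1-m/p)$. Necessity of $\tau^2\Delta_n\to0$ follows from Theorem 1. Sufficiency follows from Lemma 3 with zero pilot estimates and $V=162R^2$.

(ii) Dicker (2016, Corollaries 2 and 3 and display (12)) proved that, when $p/m\to\rho$, the minimax value of $E\|\widehat\beta-\beta\|^2$ over this ball tends to $v_*-1$. The limit is continuous in $\rho$. Apply Theorems 1(i) and 2(ii), and let $\eta,\gamma\downarrow0$. ∎

*Proof of Corollary 2.* Suppose that $\tau^2\log p=O(n)$. By Maurey's sampling argument, $\mathcal B$ has a $\tau k^{-1/2}$-net of size at most $(2p+1)^k$. Take $k=\lfloor cn/\log p\rfloor$ with $c$ small. Lemma 1 gives
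$$v(n/2)\le2(1+\tau^2/k)+o(1)=O(1),$$
and Theorem 2(i) applies.

Otherwise, $\tau^2\log p/n\to\infty$ along a subsequence. Fix $A\ge1$, and let $k=\lceil C_An/\log p\rceil$ with $C_A$ large. By the Gilbert–Varshamov bound, there are at least $\exp\{ck\log(p/k)\}$ vectors that are $k$-sparse, have norm $A$, and are at mutual distance at least $A$. Their $\ell_1$ norms are at most $Ak^{1/2}$, so they eventually lie in $\mathcal B$. Also $\log(p/k)\ge(\log p)/2$ eventually, because $p\ge n^2$.

Under the uniform prior on these vectors, $2n$ observations carry mutual information at most $n\log(1+A^2)$. Fano's inequality gives $v(2n)\ge A^2/8$. Hence $v^+\to\infty$ along the subsequence, and Theorem 1(i) excludes the rate $\Delta_n$. ∎
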